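# Minimax Optimal Multi-User Reinforcement Learning with Low Rank Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ users who share an unknown episodic MDP with $S$ states, $A$ actions and horizon $H$, and whose deterministic rewards form a matrix of rank at most $r$ at each step. Nagaraj et al. (2023) introduced this model and gave upper bounds for it. We determine its sample complexity up to logarithmic factors: finding an $\epsilon$-optimal policy for every user takes
$$\tilde\Theta\Big(\frac{SAH^3}{\epsilon^2}+\frac{r(N+\mu SA)H}{\epsilon}\Big)$$
trajectories, where $\mu$ is the coherence on the user side. Compared with the earlier bound, the dependence on $S$ is linear instead of quadratic, the cost per user is free of coherence, and nothing is assumed on the state-action side. The same method gives minimax optimal reward-agnostic exploration with no burn-in term for all $\epsilon\le1$. For linear MDPs with incoherent users, we attain the optimal cost of $O(rH/\epsilon)$ trajectories per user in polynomial time, without reachability or isotropy assumptions.

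## 1 Introduction

Learning an $\epsilon$-optimal policy in one tabular MDP takes $\tilde\Theta(SAH^3/\epsilon^2)$ trajectories. When many users face the same dynamics with related rewards, one hopes to pay this price once and then pay very little for each further user. Nagaraj, Kowshik, Agarwal, Netrapalli and Jain [16] showed that this is possible when the rewards have low rank. Their bound for tabular MDPs [16, Theorem 5.3] is
$$K^{\mathsf{rf}}+\tilde O\Big(\frac{\max(\mu_0,\mu_1^2)\,r(N+SA)H}{\epsilon}\Big).\tag{1}$$
Here $\mu_0,\mu_1$ are two-sided incoherence parameters, and $K^{\mathsf{rf}}$ is the cost of reward-free exploration. They quote $K^{\mathsf{rf}}=\tilde O(S^2AH^2/\epsilon^2)$ from [20], which treats stationary transitions. For the step-dependent transitions of their model, $K^{\mathsf{rf}}=\tilde\Theta(S^2AH^3/\epsilon^2)$ [15, 17].

**Motivation.** In a recommendation system, most of the data should come from a short interaction with each user. In (1) the length of that interaction grows with the coherence, and a single item that is rated unlike all others makes $\mu_0r$ as large as $SA$. The bound then gives no benefit from low rank. The first term is also wasteful, since it prepares for every possible reward when only $N$ rewards matter. We show that both costs can be avoided and that the remaining ones cannot.

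**Our Contributions.**

a) **Optimal Sample Complexity:** We replace (1) by $\tilde O(SAH^3/\epsilon^2+r(N+\mu SA)H/\epsilon)$, with $\mu\le\mu_0$ and under weaker assumptions (Theorem 5.2). We prove that all three terms are necessary (Theorem 5.3).

b) **Exploration Without Burn-In:** We solve reward-agnostic exploration with $\tilde O(SAH^3/\epsilon^2)$ trajectories for every $\epsilon\le1$ (Theorem 6.2). The best bound we know of has an additional term $S^2AH^4/\epsilon$ [17]. Chen and Zhang [4] ask whether such terms can be removed, and this answers their question for $\epsilon\le1$.

c) **Linear MDPs Without Isotropy:** With incoherent users, $4rH/\epsilon$ trajectories per user suffice, plus a shared cost that is polylogarithmic in $N$ (Theorem 5.5). This per-user cost is optimal up to a constant.

d) **Efficient Row-Wise Matrix Estimation:** Under the original linear assumptions of [16], which do not include incoherence, we make the matrix estimation phase run in polynomial time. This was left open there. We also reduce its dependence on the isotropy parameters from $(\zeta\xi)^{-2}$ to $(\zeta\xi)^{-1}$ (Corollary 5.7).

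### 1.1 Related Works

**Related Settings:** Guo and Moothedath [6] keep the policy design of [16] for linear MDPs and use a spectral estimator, whose guarantee depends on the smallest nonzero singular value of the reward matrix. Hu et al. [8] study multi-task RL under a different assumption, low-rank Bellman closure.

For reward-agnostic exploration, the known bounds up to logarithms are $SAH^5/\epsilon^2$ [19], $SAH^3/\epsilon^2+S^4A^4H^6/\epsilon$ [13] and $SAH^3/\epsilon^2+S^2AH^4/\epsilon$ [17]. Chen and Zhang [4] remove the burn-in for all $\epsilon\le H$ when the rewards are known during exploration. Their theorem could serve as our last phase, but it does not address learning the rewards.

**Exploration:** Our explorer is Q-learning [9] with the stages of Zhang, Zhou and Ji [21]. Bonuses of order $1/n$ appear in [12, 15], decreasing $1/n$ rewards in [17], and the replay of exploration policies in [4]. Pessimistic planning after exploration follows [13]. Our analysis uses the exponential Bellman equation of risk-sensitive control [7]. Shrinking target sets are already used in [16]. The linear algorithm builds on optimistic least-squares value iteration [10, 18], and our hard instances adapt those of Domingues et al. [5].

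**Low Rank Matrix Estimation:** When entries can be queried at will, one-sided incoherence is known to suffice [3, 11]. In particular, [3] observes a few random rows in full, as we do. Section 7 adapts the test-and-extend scheme of [2, 11], and tracking the span on which a noiseless linear function is known goes back at least to [14]. Our difficulty is that entries cannot be queried at will. They must be reached through unknown dynamics.

### 1.2 Notation

We write $a\wedge b=\min(a,b)$ and $\|z\|_M^2=z^\top Mz$, and $e_i$ is a standard basis vector. The letters $C,c$ denote absolute constants. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and
$$\iota=C_0\log\frac{2NSAH}{\epsilon\delta}.$$
For linear MDPs, the argument of the logarithm is multiplied by $dC_P$ (see Section 2). The absolute constant $C_0$ is chosen after all the others.

"With high probability" means outside a union of events of probability at most $e^{-\iota}$ each, whose number is a fixed polynomial in $N,S,A,H,d,1/\epsilon$ and $\iota$. For large $C_0$, all such events together have probability at most $\delta$. Moreover, $\iota$ then exceeds the logarithm of each polynomial quantity that occurs below.

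## 2 Problem Setting

We use the model of [16]. Let $\mathcal S,\mathcal A$ be finite sets of sizes $S,A$, and let $\mathcal X=\mathcal S\times\mathcal A$. All users share an unknown initial law $P_0$ and unknown kernels $P_1,\dots,P_{H-1}$. For convenience, $P_H$ leads to a dummy terminal state. User $u\in[N]$ has unknown deterministic rewards $R_{hu}:\mathcal X\to[0,1]$.

In each episode, the learner picks a user $u$ and a policy. It observes the pairs $x_h=(s_h,a_h)$ and the rewards $R_{hu}(x_h)$ for $h\in[H]$. The goal is to output, for every $u$, a policy $\pi$ whose value $\mathbb E^\pi\sum_hR_{hu}(x_h)$ is within $\epsilon$ of the optimum.

**Reward Agnostic Exploration.** In this auxiliary problem, $N$ reward functions with values in $[0,1]$ are fixed in advance. They are revealed only after exploration ends, and the learner must then output an $\epsilon$-optimal policy for each.

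**Tabular MDP Setting.** The reward matrix at step $h$ is the $N\times SA$ matrix $R_h$ with entries $R_{hu}(x)$.

**Linear MDP Setting.** There are known maps $\phi,\psi:\mathcal X\to\mathbb R^d$ with $\|\phi\|_1\le1$ and $\|\psi\|_2\le1$, such that
$$R_{hu}(x)=\langle\theta_{hu},\psi(x)\rangle,\qquad P_h(\cdot\mid x)=\sum_{i=1}^d\phi_i(x)\nu_{ih}(\cdot).$$
The $\nu_{ih}$ are signed measures of total variation norm at most $C_P$, where $C_P\ge1$. The reward matrix at step $h$ is the $N\times d$ matrix $\Theta_h$ with rows $\theta_{hu}^\top$. In this setting $S$ and $A$ enter our sample bounds only through $\iota$.

**Assumption 2.1.** Every reward matrix has rank at most $r$, where $1\le r\le N$.

## 3 Connection to Exploration with Decreasing Rewards

For nonnegative functions $b=(b_h)_{h\in[H]}$ on $\mathcal X$, define
$$\rho(b)=\max_\pi\mathbb E^\pi\sum_hb_h(x_h),\qquad\Phi(b)=\max_\pi\mathbb E^\pi\Big[1\wedge\sum_hb_h(x_h)\Big],$$
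where the maxima are over Markov policies. For sets $G=(G_h)$, write $\rho(G)=\rho(\mathbf 1_G)=H\Phi(\mathbf 1_G/H)$. Replacing a reward by zero on $G$ lowers the value of any policy by at most $\rho(G)$. It therefore suffices to learn the rewards outside a set with small $\rho$.

Once the row space of $R_h$ is known, a user has at most $r$ unknown coefficients at step $h$. Each visit to a pair whose reward is still undetermined removes one of them. This suggests a cost of $rH/\epsilon$ per user.

The obstacle is that each user has its own undetermined set, and these sets depend on the data. Planning for all possible sets is reward-free exploration, whose cost is quadratic in $S$. Running a separate explorer for each user multiplies the overhead by $N$.

We instead target the pairs that are undetermined for *more than half* of the users. This is a single set, and it only shrinks. Old optimistic estimates therefore remain optimistic, so one run of Q-learning can serve everyone. Repeating the run with the users randomly permuted turns the guarantee for half of the users into a guarantee for all.

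## 4 The Algorithm

Both algorithms take $r$ and the coherence bound $\mu$ of Assumption 5.1 as inputs. They first draw $m=\lceil\mu r\iota\rceil$ users independently and uniformly. We call the resulting set $I$ the *anchors*. If a step cannot be carried out, the algorithm stops with an arbitrary output.

### 4.1 Tabular MDP Case

We use two subroutines. In the first, the visits to each $(h,x)$ are split into consecutive *stages* of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$.

> **Algorithm 1: Explorer for Decreasing Rewards**
>
> *Input:* a budget $K$ and rewards $b^1\ge b^2\ge\dots\ge b^{K+1}\ge0$, where $b^t$ may depend on everything before episode $t$.
>
> Set $z_h(x)=1$ for all $h,x$. For $t=1,\dots,K$:
> 1. Set $Q^t_h(x)=1\wedge(b^t_h(x)+z_h(x))$, $V_h^t(s)=\max_aQ_h^t(s,a)$ and $V^t_{H+1}=0$.
> 2. Run the policy $\pi^t$ that is greedy for $Q^t$.
> 3. For each $h$, record the number $V^t_{h+1}(s^t_{h+1})$ at $(h,x_h^t)$. If this visit completes stage $j$, set $z_h(x_h^t)=(\iota+\text{the sum of the records of that stage})/\ell_j$.

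> **Algorithm 2: Collaborative Span Sampler**
>
> *Input:* a set $\mathcal U$ of $n$ users, and known vectors $f_h(x)$ that span a space of dimension at most $k$ for each $h$.
>
> Let $L=\lceil3\iota\rceil$ and $K=\lceil8H(20nk+61SAH^2\iota^2)/\epsilon\rceil$. For each round $l=1,\dots,L$:
> 1. Draw a uniform bijection $\sigma_l$ from the *slots* $[n]$ to $\mathcal U$. Set $D_{hi}=\{0\}$ for all steps $h$ and slots $i$.
> 2. Run a fresh copy of Algorithm 1 for $K$ episodes with $b^t=\mathbf 1_{G^t}/H$, where
> $$G_h^t=\{x:\ f_h(x)\notin D_{hi}\text{ for more than }n/2\text{ slots }i\}.$$
> In episode $t$, draw a uniform slot $i_t$ and use the user $\sigma_l(i_t)$. Afterwards, enlarge each subspace $D_{hi_t}$ by the vector $f_h(x_h^t)$.
> 3. Let $G^{(l)}=G^{K+1}$.
>
> *Output:* $B_h=\{x:\ x\in G_h^{(l)}\text{ for more than }L/2\text{ rounds }l\}$.

**Phase 1: Learning the Anchors.** Run Algorithm 2 with $\mathcal U=I$, $f_h(x)=e_x$ and $k=SA$. Call the output $B^1$. With high probability, every anchor has now visited every pair outside $B^1$.

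**Phase 2: Querying All Users.** Set $f_h(x)=(R_{hv}(x))_{v\in I}$ for $x\notin B_h^1$, and $f_h(x)=0$ otherwise. Run Algorithm 2 with these vectors, $\mathcal U=[N]$ and $k=r$. Call the output $B^2$.

**Phase 3: Completing the Rewards.** For each user $u$ and each $x\notin B_h^1\cup B_h^2$, write $f_h(x)=\sum_i\alpha_if_h(y_i)$, where the $y_i\notin B_h^1$ are pairs that $u$ visited at step $h$. Set $\hat R_{hu}(x)=\sum_i\alpha_iR_{hu}(y_i)$. On $B_h^1\cup B_h^2$, set $\hat R_{hu}=0$.

**Phase 4: Computing the Policies.** Run Algorithm 3 of Section 6 with accuracy $\epsilon/2$ on fresh trajectories, and plan for each of the $N$ rewards $\hat R_{\cdot u}$.

### 4.2 Linear MDP Case

Treat the initial state as a transition from a dummy pair $x_0$ at step $0$, with $\phi(x_0)=e_1$ and reward zero. Given all past episodes $\tau$, define for $0\le h<H$
$$\Lambda_h=C_P^{-2}\,\mathrm{Id}+\sum_\tau\phi(x_h^\tau)\phi(x_h^\tau)^\top,\qquad\hat P_hV(x)=\phi(x)^\top\Lambda_h^{-1}\sum_\tau\phi(x_h^\tau)V(s_{h+1}^\tau).$$
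Let $\Gamma_h(x)=\beta\|\phi(x)\|_{\Lambda_h^{-1}}$ with $\beta=C_1dH\sqrt\iota$, for a large absolute constant $C_1$. At step $H$, both $\hat P_H$ and $\Gamma_H$ are zero.

For a reward $g$ and $\kappa\in\{1,3\}$, the routine $\mathsf{VI}(g,\kappa)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,0$,
$$Q_h=\operatorname{clip}_{[0,H]}\big(g_h+\hat P_hV_{h+1}+\kappa\Gamma_h\big),\qquad V_h(s)=\max_aQ_h(s,a).$$
To *explore* a reward $g$, which may change between episodes, compute $\mathsf{VI}(g,3)$ and stop if $Q_0(x_0)\le\epsilon/2$. Otherwise run the greedy policy for one episode and repeat.

**Phase 1: Learning the Anchors.** For $v\in I$, let $D_{hv}$ be the span of the vectors $\psi(x_h)$ seen so far with user $v$. Let $E_h=\bigcap_{v\in I}D_{hv}$. Explore $g_h=\mathbf 1[\psi\notin E_h]$, using a uniformly random anchor in each episode. Then freeze $E_h$ and compute
$$D_h^0=\{z\in E_h:\ \langle\theta_{hv},z\rangle=0\text{ for all }v\in I\}.$$
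This is possible because each functional $\langle\theta_{hv},\cdot\rangle$ is known on $E_h$.

**Phase 2: Serving the Users.** For each user $u$ in turn, set $D_h=D_h^0$ and explore $g_h=\mathbf 1[\psi\in E_h\setminus D_h]$ with user $u$. After each episode, enlarge $D_h$ by $\psi(x_h)$ if this vector lies in $E_h$. On stopping, output the greedy policy of $\mathsf{VI}(\bar R,1)$, where
$$\bar R_h(x)=R_{hu}(x)\ \text{ if }\psi(x)\in D_h,\qquad\bar R_h(x)=1\ \text{ otherwise}.$$
The values on $D_h$ are computed by linearity from the observed rewards, taking the value zero on $D_h^0$.

## 5 Main Results

### 5.1 Tabular MDP

**Assumption 5.1.** For some $\mu\in[1,N/r]$, the orthogonal projector $\mathsf P_h$ onto the column space of each reward matrix satisfies $\|\mathsf P_he_u\|^2\le\mu r/N$ for all $u\in[N]$.

Assumption 5.2 of [16] implies this with $\mu\le\mu_0$. That assumption also bounds the coherence on the state-action side and the joint coherence $\mu_1$. It imposes these bounds on a family of submatrices, and it limits the number of pairs that are hard to reach. We need none of these further conditions.

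**Theorem 5.2.** Suppose Assumptions 2.1 and 5.1 hold. With probability at least $1-\delta$, the algorithm of Section 4.1 returns an $\epsilon$-optimal policy for every user. It runs in polynomial time, and the number of trajectories is at most
$$C\left(\frac{SAH^3\iota^3}{\epsilon^2}+\frac{rNH\iota}{\epsilon}+\frac{\mu rSAH\iota^2}{\epsilon}\right).$$

**Theorem 5.3.** Let $S\ge4$, $A\ge2$, $H\ge8\log_2S$, $r\le SA/2$, $15\le\mu\le N/r$ and $\epsilon\le1/5$. Consider an algorithm that queries at most $K$ trajectories. Suppose that on every tabular instance satisfying Assumptions 2.1 and 5.1, it returns $\epsilon$-optimal policies for all users with probability at least $3/4$. Then
$$K\ge c\left(\frac{SAH^3}{\epsilon^2}+\frac{rNH}{\epsilon}+\frac{\mu rSAH}{\epsilon}\right).$$

**Remark 5.4.** The two theorems match in all of $N,S,A,H,r,\mu,\epsilon$, up to the factor $\iota^3$. At $\mu=N/r$, Assumption 5.1 is vacuous and the lower bound is at least $cNSAH/\epsilon$. Low rank alone therefore does not reduce the worst-case cost.

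### 5.2 Linear MDP

Define
$$p=\min_h\ \inf_{z\ne0}\ \max_\pi\ \mathbb P^\pi\big(\langle z,\psi(x_h)\rangle\ne0\big).$$
This number may be zero, and the algorithm does not need to know it.

**Theorem 5.5.** Suppose Assumptions 2.1 and 5.1 hold for the matrices $\Theta_h$. With probability at least $1-\delta$, the algorithm of Section 4.2 returns an $\epsilon$-optimal policy for every user after at most
$$\frac{4rHN}{\max(\epsilon,p)}+C\left(\frac{\mu^2r^2dH\iota^2}{\epsilon}+\frac{d^3H^4\iota^2}{\epsilon^2}\right)$$
trajectories. It uses $\mathrm{poly}(N,d,H,A,\iota,1/\epsilon)$ arithmetic operations.

**Remark 5.6.** A tabular MDP is a linear MDP with $d=SA$. By Theorems 5.3 and 5.5, the worst-case cost per user as $N\to\infty$ is $\Theta(rH/\epsilon)$ in both settings, with no logarithmic factor. We do not claim that the other two terms of Theorem 5.5 are optimal.

The linear theorem of [16, Theorem 5.8] does not assume incoherence. It assumes reachability, a covering bound on a policy class, and isotropy. Isotropy means that for each $h$ some policy satisfies
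$$\mathbb E\big[\sqrt d\,|\langle z,\psi(x_h)\rangle|-\xi d\,\langle z,\psi(x_h)\rangle^2\big]\ge\zeta\quad\text{for all unit vectors }z.\tag{2}$$
Since $y-\xi y^2\le\mathbf 1[y\ne0]/(4\xi)$, condition (2) gives
$$\mathbb P\big(\langle z,\psi(x_h)\rangle\ne0\big)\ge4\zeta\xi\quad\text{for all }z\neq0.\tag{3}$$
In particular $p\ge4\zeta\xi$. Their bound is $T_{\mathsf{rf}}+T_{\mathsf{pol}}+T_{\mathsf{mat\text{-}comp}}$. The first two terms do not depend on $N$, and the last is $\tilde O(Hr(N+d)/(\zeta\xi)^2)$.

**Corollary 5.7.** Under the hypotheses of [16, Theorem 5.8], the matrix estimation phase can be carried out in polynomial time, with $T_{\mathsf{mat\text{-}comp}}$ replaced by
$$\frac{CH\big(r(N+d)+N\log(2H/\delta)\big)}{\zeta\xi}.$$

## 6 Obtaining Policies Without Burn-In

The following guarantee drives every phase of the tabular algorithm that collects data. Its overhead is linear in $S$ even though the rewards are chosen adaptively.

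**Theorem 6.1.** Let $\iota\ge\max(1,\log K)$. With probability at least $1-(SAHK+1)e^{-\iota}$, Algorithm 1 satisfies
$$K\,\Phi(b^{K+1})\le5\sum_{t=1}^K\sum_{h=1}^Hb_h^t(x_h^t)+41SAH^2\iota^2.$$

For planning, we apply it to rewards of order $H\iota/(\epsilon n)$, where $n$ is a visit count. These are large enough to absorb the overhead.

> **Algorithm 3: Reward Agnostic Exploration and Planning**
>
> 1. Run Algorithm 1 with $K=\lceil2000SAH^3\iota^2/\epsilon^2\rceil$ and
> $$b_h^t(x)=\frac{32H\iota}{\epsilon\,(1+n_h^t(x))},$$
> where $n_h^t(x)$ counts the visits to $(h,x)$ before episode $t$. Let $n_h=n_h^{K+1}$ and $k_h(x)=\max(0,\lceil n_h(x)/4-2\iota\rceil)$.
> 2. Run each of $\pi^1,\dots,\pi^K$ once more. Let $\hat P_h(\cdot\mid x)$ be the empirical law of the first $k_h(x)$ transitions from $(h,x)$ in this second batch.
> 3. Let $\lambda=\epsilon/H^2$ and $\gamma_h(x)=\iota/(\lambda k_h(x))$. Given a reward $R$, set $\underline V_{H+1}=0$ and
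> $$\underline Q_h=\max\big(0,\ R_h+\hat P_h\underline V_{h+1}-\gamma_h\big),\qquad\underline V_h(s)=\max_a\underline Q_h(s,a).$$
> When $k_h(x)=0$, take $\gamma_h(x)=\infty$ and $\underline Q_h(x)=0$. Output the greedy policy $\hat\pi$.

**Theorem 6.2.** Let $\epsilon\in(0,1]$, and fix any $N$ reward functions with values in $[0,1]$. Algorithm 3 queries $O(SAH^3\iota^2/\epsilon^2)$ trajectories without access to them. With high probability, its output is $\epsilon$-optimal for each of them.

## 7 Efficient Matrix Estimation from Row-wise Measurements

Let $\Theta$ be an $N\times d$ matrix of rank at most $r$ with rows $\theta_u$. A query to row $u$ returns $(\psi,\langle\theta_u,\psi\rangle)$, where $\psi$ is a fresh random vector with
$$\mathbb P(\langle z,\psi\rangle\ne0)\ge q>0\quad\text{for all }z\ne0.\tag{4}$$
No incoherence is assumed in this section.

### 7.1 The Estimator

For a subspace $\mathcal W\subseteq\mathbb R^d$, the routine $\mathsf{Fit}(u,\mathcal W)$ queries row $u$ repeatedly. It keeps a measurement if the projection of $\psi$ onto $\mathcal W$ is linearly independent of the projections already kept. After keeping $\dim\mathcal W$ measurements, it returns the unique vector of $\mathcal W$ that agrees with them.

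Start with $\mathcal W=\{0\}$ and make two passes over the rows.

1. For each $u$, compute $\mathsf{Fit}(u,\mathcal W)$ and test it on $\lceil\log(2r/\delta)/q\rceil$ fresh queries. If some query disagrees, enlarge $\mathcal W$ by the vector $\mathsf{Fit}(u,\mathbb R^d)$.
2. For each $u$, output $\hat\theta_u=\mathsf{Fit}(u,\mathcal W)$.

**Theorem 7.1.** Under (4), with probability at least $1-\delta$, the estimator recovers $\Theta$ exactly from at most $C\big(r(N+d)+N\log(2/\delta)\big)/q$ queries. It uses only Gaussian elimination.

## 8 Discussion

In the tabular model, the sample complexity is the sum of three unavoidable costs: learning the dynamics, finding the row spaces, and locating each user within them. Coherence affects only the second.

Three questions remain. Our reconstruction uses exact linear dependence, so noisy rewards need a different argument. The optimal shared cost for linear MDPs is unknown. Finally, Theorem 6.2 does not give the optimal rate for $1<\epsilon\le H$.

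## A Analysis - Tabular MDPs

We begin with a standard inequality.

**Lemma A.1.** Let $Y_1,\dots,Y_n$ be bounded and adapted to a filtration $(\mathcal F_i)$. For any $\lambda\in\mathbb R$ and any $\iota>0$, with probability at least $1-e^{-\iota}$,
$$\lambda\sum_iY_i\le\iota+\sum_i\log\mathbb E[e^{\lambda Y_i}\mid\mathcal F_{i-1}].$$
Suppose moreover that $Y_i\in[0,1]$, and let $\bar Y=\sum_i\mathbb E[Y_i\mid\mathcal F_{i-1}]$. Then each of the bounds $\sum_iY_i\le2\bar Y+\iota$ and $\sum_iY_i\ge\bar Y/2-\iota$ holds with probability at least $1-e^{-\iota}$.

*Proof.* Apply Markov's inequality to $\prod_ie^{\lambda Y_i}/\mathbb E[e^{\lambda Y_i}\mid\mathcal F_{i-1}]$, which has mean one. For the second part, take $\lambda=\pm1$ and use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. ∎

**Lemma A.2.** Under Assumptions 2.1 and 5.1, with high probability the rows indexed by $I$ span the row space of every reward matrix.

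*Proof.* Fix $h$. Take a matrix whose columns form an orthonormal basis of the column space, and let $w_1,\dots,w_N\in\mathbb R^{r'}$ be its rows. Then $r'\le r$, $\sum_uw_uw_u^\top=\mathrm{Id}$ and $\|w_u\|^2\le\mu r/N$. It suffices to show that the sampled $w_u$ span $\mathbb R^{r'}$.

Suppose the vectors drawn so far span a subspace of codimension $j$. The squared distances of the $w_u$ from this subspace sum to $j$, so at least $jN/(\mu r)$ of them lie outside it. Each draw therefore multiplies the expected codimension by at most $1-1/(\mu r)$. After $m$ draws, the expected codimension is at most $re^{-\iota}$. ∎

**Lemma A.3.** Algorithm 2 queries at most $C(nkH\iota+SAH^3\iota^3)/\epsilon$ trajectories. With high probability:

1. $\rho(B)\le\epsilon/4$.
2. For all $u\in\mathcal U$, all $h$ and all $x\notin B_h$, the vector $f_h(x)$ lies in the span of the vectors $f_h(y)$ over the pairs $y$ that $u$ visited at step $h$.

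*Proof.* The number of trajectories is $LK$. Fix a round. The subspaces $D_{hi}$ only grow, so the sets $G^t$ only shrink, and Theorem 6.1 applies. Let
$$Y_t=\frac1H\sum_h\mathbf 1\big[f_h(x_h^t)\notin D_{hi_t}\big]\in[0,1],$$
where the subspaces are taken before the update. Each nonzero term raises the dimension of a subspace. There are $nH$ subspaces, each of dimension at most $k$, so $\sum_tY_t\le nk$.

The policy $\pi^t$ does not depend on $i_t$, and all users have the same dynamics. Hence $i_t$ is still uniform after conditioning on the earlier episodes and on the path $x_1^t,\dots,x_H^t$. By the definition of $G^t$, the conditional mean of $Y_t$ is then at least $\frac12\sum_hb_h^t(x_h^t)$. Lemma A.1 gives $\sum_{t,h}b_h^t(x_h^t)\le4(nk+\iota)$. By Theorem 6.1,
$$\rho(G^{(l)})=H\Phi(b^{K+1})\le\frac{H(20nk+61SAH^2\iota^2)}K\le\frac\epsilon8.$$
Since $\mathbf 1_B\le\frac2L\sum_l\mathbf 1_{G^{(l)}}$, part 1 follows.

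For part 2, observe that Algorithm 2 never looks at the rewards it collects. The slots and state-action paths of all rounds are therefore jointly independent of $(\sigma_1,\dots,\sigma_L)$. Condition on these slots and paths, which determine $B$.

Fix $u$, $h$ and $x\notin B_h$. In at least $L/2$ rounds, at least half of the slots end with $f_h(x)\in D_{hi}$. The slots $\sigma_l^{-1}(u)$ are independent and uniform. So the probability that $u$ never holds such a slot is at most $2^{-L/2}\le e^{-\iota}$. A union bound over $(u,h,x)$ finishes the proof. ∎

**Proof of Theorem 5.2.** Apply Lemma A.3 to Phase 1. Since $f_h(x)=e_x$ there, every anchor visits every $x\notin B_h^1$ at step $h$. The vectors used in Phase 2 are thus known. They are columns of a submatrix of $R_h$, or zero, so they span a space of dimension at most $r$. Lemma A.3 therefore applies to Phase 2, conditionally on Phase 1. It shows that the representations in Phase 3 exist, because pairs in $B_h^1$ have $f_h=0$ and can be dropped.

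By Lemma A.2, there are vectors $w_{hu}\in\mathbb R^I$ with $R_{hu}(x)=\langle w_{hu},f_h(x)\rangle$ for all $x\notin B_h^1$. By linearity, $\hat R_{hu}=R_{hu}$ outside $B_h^1\cup B_h^2$.

Consequently, the value of any policy under $\hat R_{\cdot u}$ is at most its true value, and falls short of it by at most $\rho(B^1)+\rho(B^2)\le\epsilon/2$. The rewards $\hat R_{\cdot u}$ are fixed before Phase 4. By Theorem 6.2, that phase returns $\epsilon/2$-optimal policies for them, and these are $\epsilon$-optimal for the true rewards.

Finally, $nk\le2\mu r\iota SA$ in Phase 1 and $nk=Nr$ in Phase 2. Adding the costs from Lemma A.3 and Theorem 6.2 gives the stated bound. ∎

**Remark A.4.** Any reward-free planner of accuracy $\epsilon/16$ can replace Algorithms 1 and 3. In Algorithm 2, play its policy for the reward $\mathbf 1_{G^t}$. The mean of $Y_t$ given the earlier episodes is then at least $(\rho(G^t)-\epsilon/16)/(2H)$, so $K=\lceil64H(nk+\iota)/\epsilon\rceil$ suffices by Lemma A.1. The first term in Theorem 5.2 becomes $K^{\mathsf{rf}}$. Up to logarithms, our bound is thus no worse than (1) for stationary transitions either.

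## B Analysis - Linear MDPs

We use two facts from [1, Theorem 1 and Lemma 11]. Let $\phi_\tau\in\mathbb R^d$ be predictable vectors of norm at most one, and let $\eta_\tau$ be martingale differences with $|\eta_\tau|\le H$. Put $\Lambda^{(t)}=C_P^{-2}\mathrm{Id}+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{\tau\le t}\phi_\tau\eta_\tau\Big\|^2_{(\Lambda^{(t)})^{-1}}\le H^2\big(d\log(1+C_P^2t)+2\log(1/\delta')\big).\tag{5}$$
Also, deterministically,
$$\sum_{\tau\le t}1\wedge\|\phi_\tau\|^2_{(\Lambda^{(\tau-1)})^{-1}}\le2d\log(1+C_P^2t).\tag{6}$$

Let $\bar K$ be the least integer exceeding the bound of Theorem 5.5. We stop the algorithm after $\bar K$ episodes, and show that with high probability this limit is not reached.

Condition on a set $I$ that satisfies Lemma A.2. Every $\theta_{hu}$ is then orthogonal to $D_h^0$, so $\bar R$ is computed correctly. Also, $D_h^0$ has codimension at most $r$ in $E_h$.

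**Lemma B.1.** With high probability, $|\hat P_hV_{h+1}-P_hV_{h+1}|\le\Gamma_h$ holds pointwise in every call to $\mathsf{VI}$.

*Proof.* For a subspace $D$, the set $\{x:\psi(x)\in D\}$ is determined by at most $d$ of its elements whose features span those of the rest. There are thus at most $(SA+1)^d$ such sets. It follows that the rewards used at a given step belong to a fixed family of size at most $(N+1)(SA+1)^{2d}$.

Every function $V_{h+1}$ has the form
$$V(s)=\max_a\operatorname{clip}_{[0,H]}\big(g(s,a)+\langle w,\phi(s,a)\rangle+\|M\phi(s,a)\|\big),$$
with $g$ in this family, $\|w\|\le C_P^2\bar KH$ and $\|M\|_F\le3\beta C_P\sqrt d$. This expression is $1$-Lipschitz in $w$ and in $M$. The class therefore has a sup-norm net $\mathcal N$ of radius $H/\sqrt{\bar K}$ with $\log|\mathcal N|\le Cd^2\iota$.

Write $\phi_\tau=\phi(x_h^\tau)$ and $\eta_\tau(V)=V(s_{h+1}^\tau)-P_hV(x_h^\tau)$. Apply (5) to each $V\in\mathcal N$ with $\delta'=e^{-\iota}/|\mathcal N|$. For any real numbers $y_\tau$ we have $\|\sum_\tau\phi_\tau y_\tau\|_{\Lambda_h^{-1}}\le\|y\|_2$, so passing from the net to the whole class adds at most $2H$. Hence $\|\sum_\tau\phi_\tau\eta_\tau(V)\|_{\Lambda_h^{-1}}\le CdH\sqrt\iota$ for all $V$ in the class.

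Finally, $P_hV=\langle\phi,w_V\rangle$ with $\|w_V\|\le C_PH\sqrt d$, and
$$\hat P_hV-P_hV=\phi^\top\Lambda_h^{-1}\Big(\sum_\tau\phi_\tau\eta_\tau(V)-C_P^{-2}w_V\Big).$$
Since $\|C_P^{-2}w_V\|_{\Lambda_h^{-1}}\le H\sqrt d$, Cauchy–Schwarz gives the claim for large $C_1$. ∎

**Proof of Theorem 5.5.** Denote the action values of $\mathsf{VI}(g,3)$ by $W_h(x)$. Put $W_h(s)=\max_aW_h(s,a)$ and $W_0=W_0(x_0)$. Lemma B.1 gives
$$H\wedge(g_h+2\Gamma_h+P_hW_{h+1})\ \le\ W_h\ \le\ g_h+(H\wedge4\Gamma_h)+P_hW_{h+1}.\tag{7}$$
By backward induction, the left inequality implies $W_0\ge\rho(g)$. Phase 1 therefore ends with
$$\rho(\mathbf 1[\psi\notin E])\le\epsilon/2.\tag{8}$$

*Optimality.* Fix a user $u$ at the moment its exploration stops. Let $\bar Q,\bar V$ be the output of $\mathsf{VI}(\bar R,1)$, and let $\pi$ be the greedy policy. Since $\bar R_h\ge R_{hu}$, Lemma B.1 shows by induction that $\bar Q_0(x_0)$ is at least the optimal value for $u$.

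Let $Q',V'$ be the true value functions of $\pi$ for the reward $R'_h=R_{hu}+\mathbf 1[\psi\notin E_h]$. We have $\bar R_h\le R'_h+g_h$, so
$$\bar Q_h-Q'_h\le H\wedge\big(g_h+2\Gamma_h+P_h(\bar V_{h+1}-V'_{h+1})\big).$$
Backward induction with (7) gives $\bar Q_h-Q'_h\le W_h$. Thus $\bar Q_0(x_0)\le Q'_0(x_0)+\epsilon/2$. By (8), $Q'_0(x_0)$ exceeds the value of $\pi$ for $u$ by at most $\epsilon/2$. So $\pi$ is $\epsilon$-optimal.

*Number of trajectories.* Let $\mathcal T$ be a class of episodes in which membership is decided before the episode starts. Let $k=|\mathcal T|$ and $Y=\sum_{t\in\mathcal T}\sum_hg_h^t(x_h^t)$. Unroll the right inequality of (7) along each trajectory in $\mathcal T$. Bound the bonuses by (6) and Cauchy–Schwarz. Bound the martingale terms by Azuma's inequality, with a union bound over $k\le\bar K$. With high probability,
$$\sum_{t\in\mathcal T}W_0^t\le Y+4\beta H\sqrt{2dk\iota}+H\sqrt{2Hk\iota}\le Y+\sqrt{\Xi k},\qquad\Xi=Cd^3H^4\iota^2.$$
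If $W_0^t\ge\alpha$ on $\mathcal T$, it follows that
$$k\le2Y/\alpha+\Xi/\alpha^2.\tag{9}$$
We apply (9) to three classes.

1. *Episodes of Phase 1.* Take $\alpha=\epsilon/2$. Let $v_t$ be the anchor used in episode $t$, and let $Y_t=\frac1H\sum_h\mathbf 1[\psi(x_h^t)\notin D_{hv_t}]$. Counting dimensions gives $\sum_tY_t\le md$. Given the past and the current path, $v_t$ is uniform, so $Y_t$ has conditional mean at least $\frac1{mH}\sum_hg_h^t(x_h^t)$. Lemma A.1 gives $Y\le2mH(md+\iota)\le C\mu^2r^2dH\iota^2$.

2. *Episodes of Phase 2 with $D_h\ne E_h$ for some $h$.* Each unit of reward $g$ raises the dimension of some $D_h$, so $Y\le rHN$. We may take $\alpha=\max(\epsilon/2,p)$. Indeed, suppose $p>\epsilon/2$. Any proper subspace is orthogonal to some $z\ne0$, so some policy leaves it at step $h$ with probability at least $p$. By (8), this forces $E_h=\mathbb R^d$ for all $h$. Applying the same fact to $D_h$ gives $W_0\ge\rho(g)\ge p$.

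3. *The remaining episodes of Phase 2.* Here $Y=0$ and $\alpha=\epsilon/2$.

The three bounds sum to at most the bound in the theorem, which is less than $\bar K$. For the running time, note that $\mathsf{VI}$ evaluates value functions only at observed states. ∎

**Proof of Corollary 5.7.** We keep Phases 1, 2 and 4 of [16]. By [16, Theorem 6.2 and the proof of Theorem 5.8], the first two phases use $T_{\mathsf{rf}}+T_{\mathsf{pol}}$ trajectories and succeed with probability at least $1-3\delta/4$. They provide a planner that is $\epsilon$-optimal once the $\Theta_h$ are known. They also provide, for each $h$, a policy satisfying (2) with $\zeta/2$ in place of $\zeta$.

By (3), this policy satisfies (4) with $q=2\zeta\xi$. Apply Theorem 7.1 to each $\Theta_h$ with failure probability $\delta/(4H)$. ∎

## C Proof of Theorem 5.3

Let $F$ be the largest power of two with $2F+2\le S$, so that $F\ge S/8$. The states are a waiting state, a goal, a sink, and the nodes of a complete binary tree with $F$ leaves. Any other states are unreachable. At the waiting state, action 1 stays and every other action moves to the root. At an internal node, action 1 moves left and every other action moves right. The goal and the sink are absorbing. Rewards are zero unless specified.

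Let $\mathcal H=\{\log_2F+2,\dots,\lfloor H/2\rfloor\}$, which has size at least $H/4\ge4$. An *arm* is a pair $(h,x)$, where $h\in\mathcal H$ and $x$ is a leaf-action pair. There are at least $SAH/32$ arms. From the waiting state, any arm can be pulled with certainty. Leaves will lead only to the goal or the sink, so a trajectory pulls at most one arm.

We construct three families. Each has a base instance and $J$ alternatives, and we write $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_J$ for the laws of the algorithm's run. Alternative $j$ has a designated user and a designated arm. Let $\mathcal O_j$ be the event that the policy returned for this user, started at the waiting state, pulls this arm with probability more than $1/2$.

In each family, every designated user occurs in at least four alternatives, with distinct arms. The corresponding events are disjoint, so $\sum_j\mathbb P_0(\mathcal O_j)\le J/4$. We will check that success on alternative $j$ implies $\mathcal O_j$. Then $\mathbb P_j(\mathcal O_j)\ge3/4$, and
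$$\sum_{j=1}^J\mathsf{TV}(\mathbb P_0,\mathbb P_j)\ge J/2.\tag{10}$$

**Learning the dynamics.** Episodes start at the waiting state. Every leaf-action pair leads to the goal or the sink with probability $1/2$ each. All users receive reward $1$ at the goal at steps $h>\lfloor H/2\rfloor$. The rows of each $R_h$ are identical, so both assumptions hold.

Alternative $j$ raises the goal probability of arm $j$ by $\Delta=5\epsilon/H$ and designates user 1. Outside $\mathcal O_j$, the returned policy loses at least $\Delta H/4>\epsilon$.

Let $n_j$ be the number of pulls of arm $j$. The chain rule gives
$$\mathsf{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0n_j\le4\Delta^2\,\mathbb E_0n_j.$$
By Pinsker's inequality, Cauchy–Schwarz and $\sum_jn_j\le K$, the left side of (10) is at most $\sqrt{2\Delta^2JK}$. Hence $K\ge J/(8\Delta^2)\ge cSAH^3/\epsilon^2$.

In the other two families, an episode starts at the waiting state with probability $5\epsilon$ and at the sink otherwise. Leaves lead to the sink. Base rewards are at most $1/2$ and are supported on arms. Alternative $j$ raises the reward of its arm to $1$ for a set of users that includes the designated one. Different alternatives change disjoint sets of entries. Outside $\mathcal O_j$, the designated user loses at least $5\epsilon/4$.

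The runs under $\mathbb P_0$ and $\mathbb P_j$ can be coupled to agree until a changed entry is observed. So $\mathsf{TV}(\mathbb P_0,\mathbb P_j)$ is at most the $\mathbb P_0$-probability of observing such an entry. A trajectory does so for at most one $j$, and only if it starts at the waiting state. Thus (10) gives
$$K\ge J/(10\epsilon).\tag{11}$$

**Finding the row space.** The base rewards are zero. Fix $\lfloor\mu r/2\rfloor$ disjoint groups of $\lceil N/(\mu r)\rceil$ users, each with one designated member. An alternative chooses a group and an arm, and gives that group reward $1$ on that arm.

The only nonzero matrix has rank one, and its column space is spanned by the indicator of the group. So Assumption 5.1 holds. Since $J\ge c\mu rSAH$, (11) gives $K\ge c\mu rSAH/\epsilon$.

**Locating the users.** Fix $r'=\min(r,FA)\ge r/4$ leaf-action pairs $y_1,\dots,y_{r'}$. Split the users into $r'$ groups, each of size at least $\lfloor N/r\rfloor$. In the base instance, group $i$ has reward $1/2$ on $y_i$ at every step in $\mathcal H$. Alternative $(u,h,i)$ sets the single entry $R_{hu}(y_i)$ to $1$ and designates $u$.

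For $h\in\mathcal H$, the nonzero columns of $R_h$ form an $N\times r'$ matrix $M$, so the rank is at most $r$. Each row $M_v$ has squared norm at most $5/4$. Discarding the changed row shows that
$$M^\top M\succeq\tfrac14(\lfloor N/r\rfloor-1)\,\mathrm{Id}\succeq\frac N{12r}\,\mathrm{Id}.$$
Hence $\|\mathsf P_he_v\|^2=M_v^\top(M^\top M)^{-1}M_v\le15r/N$, and Assumption 5.1 holds. Since $J\ge NrH/16$, (11) gives $K\ge crNH/\epsilon$.

The largest of the three lower bounds is at least a third of their sum. ∎

## D Proof of Theorem 6.1

For a function $V$ on states, define
$$\mathcal E_{h,x}[V]=-\log\mathbb E_{s\sim P_h(\cdot\mid x)}e^{-V(s)},$$
and define $\mathcal E_0[V]$ in the same way from $P_0$. These functionals are nondecreasing in $V$.

**Step 1: Concentration.** Fix $(h,x)$ and a stage index $j\le K$. Let $\mathcal T$ be the set of episodes whose visit belongs to this stage. Apply Lemma A.1 with $\lambda=-1$ to $Y_t=\mathbf 1[t\in\mathcal T]\,V_{h+1}^t(s_{h+1}^t)$, conditioning on everything up to the choice of $x_h^t$. With probability at least $1-e^{-\iota}$,
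$$\iota+\sum_{t\in\mathcal T}V_{h+1}^t(s_{h+1}^t)\ge\sum_{t\in\mathcal T}\mathcal E_{h,x}[V_{h+1}^t].\tag{12}$$
In the same way,
$$\iota+\sum_{t\le K}V_1^t(s_1^t)\ge\sum_{t\le K}\mathcal E_0[V_1^t].\tag{13}$$
Assume that all $SAHK+1$ of these inequalities hold. The rest of the proof is deterministic.

**Step 2: Optimism.** Let $b=b^{K+1}$. Define $U_{H+1}=0$ and
$$U_h(x)=1\wedge\big(b_h(x)+\mathcal E_{h,x}[U_{h+1}]\big),\qquad U_h(s)=\max_aU_h(s,a).$$
We show by induction on $t$ that $Q_h^t\ge U_h$ for all $h$. If $(h,x)$ has no completed stage before episode $t$, then $Q_h^t(x)=1$. Otherwise, apply (12) to its last completed stage. The induction hypothesis gives $z_h(x)\ge\mathcal E_{h,x}[U_{h+1}]$. Since $b^t\ge b$, the claim follows.

Next, fix a Markov policy $\pi$, and let $Z_h=1\wedge\sum_{j\ge h}b_j(x_j)$ along a fresh trajectory. We claim that
$$e^{-U_h(x_h)}\le\mathbb E^\pi[e^{-Z_h}\mid x_h].$$
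This is clear if $U_h(x_h)=1$. Otherwise, backward induction and $Z_h\le b_h(x_h)+Z_{h+1}$ give
$$e^{-U_h(x_h)}=\mathbb E\big[e^{-b_h(x_h)-U_{h+1}(s_{h+1})}\mid x_h\big]\le\mathbb E^\pi\big[e^{-b_h(x_h)-Z_{h+1}}\mid x_h\big]\le\mathbb E^\pi[e^{-Z_h}\mid x_h].$$
Consequently,
$$\mathcal E_0[U_1]\ge-\log\mathbb E^\pi e^{-Z_1}\ge\mathbb E^\pi[1-e^{-Z_1}]\ge(1-1/e)\,\mathbb E^\pi Z_1.$$
Put $\Sigma_h=\sum_{t\le K}V_h^t(s_h^t)$. Maximizing over $\pi$ and using (13), we obtain
$$(1-1/e)\,K\,\Phi(b)\le\Sigma_1+\iota.\tag{14}$$

**Step 3: Summing the estimates.** Since $\ell_j\ge H$, we have $\ell_{j+1}\ge(1+\frac1{2H})\ell_j$. Each $(h,x)$ therefore completes at most $1+3H\log K\le4H\iota$ stages.

The policy is greedy, so $\Sigma_h=\sum_tQ_h^t(x_h^t)$. The first stage of a pair $x$ contributes at most $H$ to this sum. Each visit in stage $j+1$ contributes at most $b_h^t(x)+z_h(x)$. Over that stage, the terms $z_h(x)$ add up to at most
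$$(1+1/H)\,(\iota+\text{the sum of the records of stage }j).$$
The records at step $h$ are nonnegative and sum to $\Sigma_{h+1}$. Therefore
$$\Sigma_h\le\sum_tb_h^t(x_h^t)+(1+1/H)\,\Sigma_{h+1}+SA(H+8H\iota^2).$$
Unrolling from $\Sigma_{H+1}=0$ gives $\Sigma_1\le e\big(\sum_{t,h}b_h^t(x_h^t)+9SAH^2\iota^2\big)$. Substituting into (14) proves the theorem. ∎

## E Proof of Theorem 6.2

**Step 1: Coverage.** Summing a harmonic series at each $(h,x)$ gives
$$\sum_{t,h}b_h^t(x_h^t)\le SAH\cdot\frac{32H\iota}\epsilon\,(1+\log K)\le\frac{64SAH^2\iota^2}\epsilon.$$
Since $\epsilon\le1$, Theorem 6.1 yields $\Phi(b^{K+1})\le361SAH^2\iota^2/(\epsilon K)\le3\epsilon/(16H)$.

If $n_h(x)<16\iota$, then $b_h^{K+1}(x)\ge1$. Otherwise $k_h(x)\ge n_h(x)/8\ge(1+n_h(x))/16$, which gives $2\gamma_h(x)/H\le b_h^{K+1}(x)$. In both cases $1\wedge(2\gamma_h(x)/H)\le b_h^{K+1}(x)$. Hence
$$\Phi(2\gamma/H)\le\frac{3\epsilon}{16H}.\tag{15}$$

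**Step 2: Independent samples.** Fix $(h,x)$. Let $\bar n=\sum_t\mathbb P^{\pi^t}(x_h=x)$, and let $n'$ be the number of visits in the second batch. By Lemma A.1, with high probability $n_h(x)\le2\bar n+\iota$ and $n'\ge\bar n/2-\iota$. Then $n'\ge n_h(x)/4-2\iota$, so $n'\ge k_h(x)$.

Now condition on the first batch. Generate the second batch by giving each $(h,x)$ an independent list of i.i.d. next states, read in order. For the analysis, define $\hat P_h(\cdot\mid x)$ from the first $k_h(x)$ entries of its list. This agrees with the algorithm whenever $n'\ge k_h(x)$.

Fix one of the $N$ rewards. The function $\underline V_{h+1}$ depends only on the lists of steps after $h$, so it is independent of $\hat P_h$. Apply Lemma A.1 with parameters $\lambda$ and $-\lambda$ to the $k_h(x)$ samples. With high probability, whenever $k_h(x)>0$,
$$-\tfrac1\lambda\log P_he^{-\lambda\underline V_{h+1}}-\gamma_h\ \le\ \hat P_h\underline V_{h+1}\ \le\ \tfrac1\lambda\log P_he^{\lambda\underline V_{h+1}}+\gamma_h\quad\text{at }x.$$
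By the definition of $\underline Q_h$, this implies
$$e^{\lambda\underline Q_h}\le e^{\lambda R_h}\,P_he^{\lambda\underline V_{h+1}},\qquad e^{-\lambda\underline Q_h}\le e^{-\lambda(R_h-2\gamma_h)}\,P_he^{-\lambda\underline V_{h+1}}.\tag{16}$$
Both inequalities in (16) also hold trivially when $k_h(x)=0$.

**Step 3: Comparing values.** Let $Y=\sum_hR_h(x_h)\in[0,H]$. Iterate the first inequality of (16) along the greedy policy $\hat\pi$, and apply Hoeffding's lemma. This gives
$$\underline V_1(s_1)\le\tfrac1\lambda\log\mathbb E^{\hat\pi}[e^{\lambda Y}\mid s_1]\le\mathbb E^{\hat\pi}[Y\mid s_1]+\lambda H^2/8.\tag{17}$$

Next, run a deterministic optimal policy $\pi^*$. Let $\tau$ be the first $h$ with $\sum_{j\le h}2\gamma_j(x_j)>H$, and let $\tau=H+1$ if there is none. By the second inequality of (16) and $\underline V_h(s_h)\ge\underline Q_h(x_h)$, the process
$$\exp\Big(-\lambda\Big[\sum_{j<h}(R_j-2\gamma_j)(x_j)+\underline V_h(s_h)\Big]\Big),$$
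stopped at $\tau$, is a submartingale. Put $Y'=\sum_{j<\tau}(R_j-2\gamma_j)(x_j)\in[-H,H]$. Since $\underline V_\tau\ge0$, Hoeffding's lemma gives
$$\underline V_1(s_1)\ge-\tfrac1\lambda\log\mathbb E^{\pi^*}[e^{-\lambda Y'}\mid s_1]\ge\mathbb E^{\pi^*}[Y'\mid s_1]-\lambda H^2/2.\tag{18}$$
On every trajectory,
$$Y-Y'\le H\,\mathbf 1[\tau\le H]+\sum_{j<\tau}2\gamma_j(x_j)\le2\Big(H\wedge\sum_j2\gamma_j(x_j)\Big).$$
Combining this with (15), (17) and (18), we conclude that
$$\mathbb E^{\pi^*}Y-\mathbb E^{\hat\pi}Y\le\tfrac58\lambda H^2+2H\,\Phi(2\gamma/H)\le\tfrac58\epsilon+\tfrac38\epsilon=\epsilon.$$
A union bound over the $N$ rewards completes the proof. ∎

## F Proof of Theorem 7.1

If $\theta_u\in\mathcal W$, then $\mathsf{Fit}(u,\mathcal W)=\theta_u$ and the test passes. Every failed test therefore adds a true row that lies outside $\mathcal W$. So $\mathcal W$ stays inside the row space, and at most $r$ tests fail.

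Fix at most $r$ rows that span the row space. Suppose one of them is outside $\mathcal W$ when its turn comes in the first pass. The fitted vector then differs from that row. By (4), the test misses the difference with probability at most $\delta/(2r)$. Hence, with probability at least $1-\delta/2$, the first pass ends with $\mathcal W$ equal to the row space. The second pass is then exact.

It remains to count the queries. While a call $\mathsf{Fit}(u,\mathcal W)$ is running, some nonzero $z\in\mathcal W$ is orthogonal to all kept measurements. Any $\psi$ with $\langle z,\psi\rangle\ne0$ is kept. So each query is kept with conditional probability at least $q$.

In total, at most $r(2N+d)$ measurements are kept. By Lemma A.1 with $\log(2/\delta)$ in place of $\iota$, with probability at least $1-\delta/2$ the calls to $\mathsf{Fit}$ make at most
$$\frac{2\big(r(2N+d)+\log(2/\delta)\big)}q$$
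queries. The tests add $N\lceil\log(2r/\delta)/q\rceil$ more. Since $\log r\le r$, the stated bound follows. ∎
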